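\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\II}{\mathbb{I}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf A Short Proof of the Output Consensus Criterion for\\
Linear Networks with Damped and Undamped Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Koerts, B\"urger, van der
Schaft and De Persis on linear mass-spring-damper networks with constant
external forces. The graph is connected, the inertia and spring matrices are
positive definite, and the damping matrices are positive semidefinite, some
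but not all of them definite. The theorem states that the velocities reach
consensus from every initial state exactly when no eigenvector of the
mass-scaled Laplacian lies in the kernel of the damping matrix, and it gives
an equivalent test on the Kron reduced graph. We take as state the
acceleration together with the Laplacian of the velocity. One identity then
settles convergence, without an equilibrium, an invariance principle or a
separate treatment of the eigenvalue zero.
\end{abstract}

\section{Introduction}

Passivity explains why many networks of nonidentical systems synchronize
\cite{arcak,port}. In a connected network of masses and springs with friction
at every node, dissipation drives all velocities to a common value. When only
some nodes have friction, the network may be able to vibrate while those nodes
stand still, and such a vibration never dies out.

Koerts, B\"urger, van der Schaft and De Persis \cite{koerts} showed that, in a
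connected linear network with a damped node, this is the only obstruction to
consensus. Their theorem is preceded by twelve auxiliary statements. They
split off the cycle space, compute the equilibrium and shift it to the origin,
and apply Barbalat's lemma and LaSalle's principle. They then identify the
limit set through the unobservable subspace of a reduced system, adjoin a
conservation law, and finish with the Hautus test. The extended version
\cite[Theorem~17]{koerts2} takes the same approach.

Criteria of this type have a long history for the equation
$M\ddot x+R\dot x+Kx=0$. For positive definite stiffness $K$ they go back at
least to Moran \cite{moran}, and short modal arguments can be found in
\cite[Lemma~1]{tuna} and \cite[Theorem~4.3]{gholami}. The closest earlier
result is the semistability criterion of Bernstein and Bhat \cite{bernstein},
which allows a singular $K$ and from which the dynamical part of the theorem
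can be deduced. In a network, $K$ is a Laplacian and zero is always an
eigenvalue. The modal argument then has three things to exclude: eigenvalues
in the open right half-plane, nonzero imaginary eigenvalues, and a nontrivial
Jordan block at zero.

In this paper we prove the full theorem of \cite{koerts} without using any of
these results. If $y$ is the vector of velocities and $\LL$ the Laplacian, we
follow the pair $(\dot y,\LL y)$. Its dynamics contain neither the external
forces nor the cycles of the graph, and every constant consensus motion is
mapped to the origin. It is therefore enough to show that one linear map is
Hurwitz, and this takes one computation with no case distinction. The only
stability theorem needed is that solutions of a Hurwitz linear system decay
exponentially.

The ingredients are known. Measuring energy on the derivative of the state is
Krasovskii's method, and Kawano et al.\ \cite[Section~3.1]{kawano} combine it
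with the term $y^T\LL y$ to prove output consensus under constant
disturbances. Taking the real part of an eigenvalue equation is the usual way
to treat semi-dissipative matrices, see e.g.\ \cite{achleitner}. The block
computation that passes to the reduced graph is the one in \cite{koerts}. Our
contribution is to arrange these so that both the preparatory steps of
\cite{koerts} and the three separate checks of the modal argument disappear.

Section II fixes the model. Section III introduces the differentiated model
and locates its spectrum, and Section IV derives the theorem.

\section{Preliminaries}

We use the setting of \cite{koerts}. Let $\mathcal G=(V,E)$ be a connected
undirected graph with $n$ nodes, $m$ edges and oriented incidence matrix $B$.
Node $i$ carries a momentum $p_i\in\R^r$, an inertia matrix $M_i\succ0$, a
damping matrix $R_i\succeq0$ and an arbitrary constant force $v_i\in\R^r$.
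Edge $k$ carries an elongation $q_k\in\R^r$ and a weight $W_k\succ0$. The
matrices $M_i,R_i,W_k$ are real, symmetric and of size $r\times r$.

{\bf Definition.} \textit{Node $i$ is damped if $R_i\succ0$, and (partially)
undamped otherwise.}

{\bf Assumption.} The set $V_d$ of damped nodes and its complement $V_u$ are
both nonempty.

\subsection{Closed-loop system}

Stack the vectors into $p,q,v$, and collect the matrices into block diagonal
matrices $M,R,W$. With $\BB:=B\otimes I_r$, the network and its output are
\begin{equation}\label{sys}
\dot p=-Ry-\BB Wq+v,\quad \dot q=\BB^Ty,\quad y=M^{-1}p .
\end{equation}
The initial state is any point of $\R^{r(n+m)}$.

\subsection{Second-order dynamics}

Let $\LL:=\BB W\BB^T$. Differentiating the first equation of \eqref{sys} shows
that every output satisfies
\begin{equation}\label{second}
M\ddot y+R\dot y+\LL y=0 .
\end{equation}
For $x\in\C^{rn}$, with conjugate transpose $x^*$, we have
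\[
x^*\LL x=\sum_{k=(i,j)\in E}(x_i-x_j)^*W_k(x_i-x_j)\ \geq\ 0 .
\]
As $\mathcal G$ is connected, equality holds exactly when all $x_i$ agree.
Hence $\ker\LL=\im\II_r$, where $\II_r:=\col(I_r,\dots,I_r)$, and
\begin{equation}\label{pos}
x^*\LL x>0\quad\text{if $x\neq0$ and $x_i=0$ for some $i\in V$.}
\end{equation}

\subsection{Decomposition of $\LL$}

List the damped nodes first, and mark the blocks belonging to $V_d$ and $V_u$
by the subscripts $d$ and $u$. Write\footnote{In \cite{koerts}, the blocks
$\LL_{dd}$, $\LL_{du}$ and $\LL_{uu}$ are written $\LL_d^d+\LL_d^i$,
$\LL_i^i$ and $\LL_u^u+\LL_u^i$.}
\[
\LL=\begin{pmatrix}\LL_{dd}&\LL_{du}\\ \LL_{du}^T&\LL_{uu}\end{pmatrix},
\qquad
\tilde\LL_u:=\LL_{uu}-\LL_{du}^T\LL_{dd}^{-1}\LL_{du}.
\]
The inverse exists by \eqref{pos}, applied to vectors $\col(x_d,0)$. The matrix
$\tilde\LL_u$ is the Kron reduction of $\LL$ to $V_u$.

{\bf Problem.} \textit{For which networks does every output of \eqref{sys}
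have a limit in $\im\II_r$?}

\section{System characteristics}

In this section we name the obstruction to consensus and relate it to the
spectrum of a differentiated model.

{\bf Definition.} \textit{An undamped mode is a nonzero vector $x\in\C^{rn}$
such that, for some $\mu\in\C$,}
\begin{equation}\label{mode}
\LL x=\mu Mx,\qquad Rx=0 .
\end{equation}

\subsection{Differentiated model}

Let $\mathcal X:=\C^{rn}\times\im\LL$, with the image taken over $\C$, and
define the linear map $F:\mathcal X\to\mathcal X$ by
\[
F(a,g):=\bigl(-M^{-1}(Ra+g),\ \LL a\bigr).
\]
By \eqref{second}, for every output $y$ the pair $w:=(\dot y,\LL y)$ is a
solution in $\mathcal X$ of
\begin{equation}\label{diff}
\dot w=Fw .
\end{equation}

\begin{lemma}\label{hurwitz}
If there is no undamped mode, then all eigenvalues of $F$ have negative real
part.
\end{lemma}

\begin{proof}
Let $w=(a,\LL\xi)\in\mathcal X$ satisfy $Fw=\lambda w$ with
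$\re\lambda\geq0$, that is,
\begin{equation}\label{eig}
\lambda Ma+Ra+\LL\xi=0,\qquad \LL a=\lambda\LL\xi .
\end{equation}
The second equation gives $a^*\LL\xi=(\LL a)^*\xi=\bar\lambda\,\xi^*\LL\xi$.
Multiplying the first by $a^*$ and taking real parts, we get
\begin{equation}\label{key}
(\re\lambda)\,(a^*Ma+\xi^*\LL\xi)+a^*Ra=0 .
\end{equation}
Both summands are nonnegative. So $a^*Ra=0$, and $Ra=0$ because $R\succeq0$.
Now \eqref{eig} yields
\[
\LL\xi=-\lambda Ma,\qquad \LL a=-\lambda^2Ma .
\]
As there is no undamped mode, $a=0$. Then $\LL\xi=0$, so $w=0$ and $\lambda$
is not an eigenvalue.
\end{proof}

{\bf Remark.} The proof never divides by $\lambda$. For $\lambda=0$, the
equations \eqref{eig} say that $\xi+ta$ solves \eqref{second}. Thus a linear
drift, which is a Jordan block in the coordinates $(y,\dot y)$, is excluded by
the same line as growth and oscillation.

\section{Steady-state behavior}

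We can now prove the theorem of \cite{koerts}.\footnote{Eigenvectors may be
read as real or as complex. Both $M^{-1}\LL$ and $M_u^{-1}\tilde\LL_u$ are
similar to real symmetric matrices, so their eigenvalues are real and one can
pass to real and imaginary parts.} The spectrum of a matrix is denoted by
$\sigma(\cdot)$.

\subsection{Conditions on output consensus}

\begin{theorem}\label{main}
Under the assumptions of Section II, the following three statements are
equivalent.
\begin{itemize}
\item[(i)] For every initial state, the output $y(t)$ of \eqref{sys} has a
limit in $\im\II_r$ as $t\to\infty$.
\item[(ii)] For all $\mu\in\sigma(M_u^{-1}\tilde\LL_u)$,
\[
\ker(M_u^{-1}\tilde\LL_u-\mu I)\cap
\ker\begin{pmatrix}\LL_{du}\\ R_u\end{pmatrix}=\{0\}.
\]
\item[(iii)] For all $\mu\in\sigma(M^{-1}\LL)$,
\[
\ker(M^{-1}\LL-\mu I)\cap\ker R\cap\{x: x_d=0\}=\{0\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
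Since $R_d\succ0$, the equation $Rx=0$ means that $x_d=0$ and $R_ux_u=0$. So
(iii) says exactly that there is no undamped mode.

\textit{(iii) $\Rightarrow$ (i).} By \eqref{diff} and Lemma \ref{hurwitz},
both $\dot y$ and $\LL y$ tend to zero exponentially. Hence $\dot y$ is
integrable, $y$ has a limit, and this limit lies in $\ker\LL=\im\II_r$.

\textit{(i) $\Rightarrow$ (iii).} Suppose that $x$ is an undamped mode. Then
$x_d=0$, so $\mu=x^*\LL x/x^*Mx>0$ by \eqref{pos}. Multiplying \eqref{second}
by $x^*$ and using \eqref{mode}, we find that $\eta:=x^*My=x^*p$ satisfies
$\ddot\eta+\mu\eta=0$. Choose an initial state with $x^*p(0)\neq0$. Then
$\eta$ is a nonzero sinusoid, so $y$ has no limit.

\textit{(ii) $\Leftrightarrow$ (iii).} In blocks, \eqref{mode} reads $x_d=0$
and
\[
R_ux_u=0,\qquad \LL_{du}x_u=0,\qquad \LL_{uu}x_u=\mu M_ux_u .
\]
When $\LL_{du}x_u=0$, we have $\LL_{uu}x_u=\tilde\LL_ux_u$. The undamped modes
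are therefore exactly the vectors $\col(0,x_u)$ with $x_u$ a nonzero element
of one of the intersections in (ii).
\end{proof}

The consensus value, which \cite{koerts} obtains from the equilibrium, can be
read off afterwards.

\begin{corollary}\label{value}
If the statements of Theorem \ref{main} hold, then every output converges
exponentially to $\II_r\beta$, where $\beta=(\sum_iR_i)^{-1}\sum_iv_i$.
\end{corollary}

\begin{proof}
Write the limit as $\II_r\beta$. The difference
$\II_r\beta-y(t)=\int_t^\infty\dot y(\tau)\,d\tau$ decays exponentially. As
$\II_r^T\BB=0$, \eqref{sys} gives $\II_r^T(M\dot y+Ry)=\II_r^Tv$. Letting
$t\to\infty$, we obtain $(\sum_iR_i)\beta=\sum_iv_i$, and $\sum_iR_i\succ0$
because some node is damped.
\end{proof}

\section{Conclusion}

We reproved the output consensus criterion of \cite{koerts} under its original
assumptions, including matrix weights, partially undamped nodes, graphs with
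cycles and arbitrary constant forces (Theorem \ref{main}). Sufficiency rests
on the identity \eqref{key} for the differentiated model (Lemma
\ref{hurwitz}), and necessity on a scalar harmonic oscillator. The Kron
reduction enters only as a rewriting of the eigenvector equation. The longer
analysis in \cite{koerts} also describes the limit set when consensus fails.
That description is not part of the theorem, and the proof above does not need
it.

\begin{thebibliography}{99}

\bibitem{arcak} M. Arcak, ``Passivity as a Design Tool for Group
Coordination'', IEEE Transactions on Automatic Control, vol. 52,
pp. 1380--1390, 2007.

\bibitem{port} A. J. van der Schaft and B. M. Maschke, ``Port-Hamiltonian
Systems on Graphs'', SIAM Journal on Control and Optimization, vol. 51,
pp. 906--937, 2013.

\bibitem{koerts} F. Koerts, M. B\"urger, A. van der Schaft and C. De Persis,
``Stability Analysis of Networked Systems Containing Damped and Undamped
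Nodes'', arXiv:1603.03477, 2016.

\bibitem{koerts2} F. Koerts, M. B\"urger, A. van der Schaft and C. De Persis,
``Topological and Graph-coloring Conditions on the Parameter-independent
Stability of Second-order Networked Systems'', arXiv:1709.02629, 2017.

\bibitem{moran} T. J. Moran, ``A Simple Alternative to the Routh-Hurwitz
Criterion for Symmetric Systems'', Journal of Applied Mechanics, vol. 37,
pp. 1168--1170, 1970.

\bibitem{tuna} S. E. Tuna, ``Harmonic Synchronization under All Three Types of
Coupling: Position, Velocity, and Acceleration'', arXiv:2007.07546, 2020.

\bibitem{gholami} A. Gholami and X. A. Sun, ``The Impact of Damping in
Second-Order Dynamical Systems with Applications to Power Grid Stability'',
arXiv:2010.06662, 2020.

\bibitem{bernstein} D. S. Bernstein and S. P. Bhat, ``Lyapunov Stability,
Semistability, and Asymptotic Stability of Matrix Second-Order Systems'',
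Journal of Mechanical Design, vol. 117(B), pp. 145--153, 1995.

\bibitem{kawano} Y. Kawano, M. Cucuzzella, S. Feng and J. M. A. Scherpen,
``Krasovskii and Shifted Passivity Based Output Consensus'',
arXiv:2207.01430, 2022.

\bibitem{achleitner} F. Achleitner, A. Arnold and V. Mehrmann,
``Hypocoercivity and Hypocontractivity Concepts for Linear Dynamical
Systems'', arXiv:2204.13033, 2022.

\end{thebibliography}
\end{document}
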